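# Error estimates and mesh-independent iterative solution for a parabolic optimal control problem with constraints on the time derivative of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed control of the heat equation in a cube of any dimension $n$ is studied under pointwise bounds on both the control and the time derivative of the state. Two classes of sources are treated, both vanishing on the lateral boundary. For a $W^{2,1}_\infty$ source, under a Slater condition and a bound on the source at $t=0$, the weighted finite difference scheme converges in $L_2$ with order $h+\sqrt\tau$ up to a logarithm. This holds for every weight $\delta$ and needs no stability condition. For a time-independent $H^1_0$ source and $4n(1-\delta)\tau\le h^2$, feasibility alone implies that the adjoint state has finite energy, and the logarithm disappears. Under the same step condition, which is void for the implicit scheme, an accelerated Uzawa-type method has error $O(k^{-2/(n+4)})$ after $k$ steps in the first class and $O(k^{-1/2})$ in the second, uniformly in the mesh.

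**Index Terms**—constraints on time derivative, finite difference scheme, error estimate, saddle point problem, mesh-independent convergence

## I. Problem formulation

Throughout, $\Omega=(0,1)^n$ with $n\ge1$, $Q_T=\Omega\times(0,T]$, and $\Sigma_T$ is the lateral boundary of $Q_T$. The inner product and norm of $L_2(Q_T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$; those of $L_2(\Omega)$ carry the subscript $x$. Put $\mathcal H=\partial_t-\Delta$ and
$$W=\{y\in L_2(0,T;H^2\cap H^1_0):\ y_t\in L_2(Q_T),\ y(0)=0\}.$$
The state $y\in W$ and the control $u$ are related by
$$\mathcal Hy=f+u. \tag{1}$$
For constants $\bar u>0$ and $a\le0\le b$ let
$$U_{ad}=\{u:\ |u|\le\bar u\},\qquad Y_{ad}=\{y\in W:\ a\le y_t\le b\}.$$
Given $y_d\in L_2(Q_T)$ and $\alpha>0$, we drop the constant term of the tracking functional and consider the problem
$$\begin{gathered}J^*=\min_{(y,u)\in K}J(y,u),\qquad J(y,u)=\tfrac12\|y\|^2-(y_d,y)+\tfrac\alpha2\|u\|^2,\\ K=\{(y,u)\in Y_{ad}\times U_{ad}\text{ satisfying (1)}\}.\end{gathered} \tag{2}$$
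By strong convexity it is uniquely solvable whenever $K$ is nonempty.

Laitinen and Lapin [1] approximated (2) by a difference scheme with steps $h,\tau$ and weight $\delta\in[0,1]$. Building on [2], they obtained the convergence of two preconditioned Uzawa-type methods on a fixed mesh. This leaves two questions. Does the mesh solution approximate the solution of (2)? Can it be computed at a rate that does not deteriorate as the mesh is refined? We answer both under either of the following assumptions.

**(A)** $f\in W^{2,1}_\infty(Q_T)$ and $f=0$ on $\Sigma_T$. There are $d\in(0,\min(-a,b)]$ and $(y^*,u^*)\in K$ such that $a+d\le y^*_t\le b-d$, $|u^*|\le\bar u-d$ and $|f(\cdot,0)|\le\bar u-d$.

**(B)** $f\in H^1_0(\Omega)$ does not depend on $t$, and $a-\bar u\le f\le b+\bar u$.

The inequalities in (B) are necessary for $K\ne\emptyset$: average (1) over $(0,t)$ and let $t\to0$. Some of the results need the step condition
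$$4n(1-\delta)\tau\le h^2. \tag{3}$$

Put $\varepsilon=h^2+\tau$, $\eta=\varepsilon\ln(1/\varepsilon)$ and, in case (B), $\mathcal N=\|y_d\|+\|\nabla f\|$. Let $u$ be the optimal control and $u^k$ the $k$-th iterate of the method of Section V. Theorems 1, 3 and 4 together give, under (3),
$$\|u^k-u\|\le\begin{cases}C\big(\sqrt\eta+k^{-2/(n+4)}\big)&\text{in case (A), for small }\varepsilon,\\ C\mathcal N\big(h+\sqrt\tau+k^{-1/2}\big)&\text{in case (B).}\end{cases} \tag{4}$$
The constants $C,c>0$ never depend on $h,\tau,\delta,k$, and in case (B) they depend only on $n,T,\alpha$. We do not claim uniformity in $\alpha$, nor that the order in $\tau$, the logarithm or the exponent $2/(n+4)$ is optimal.

For bounds on $y$ itself, error estimates are due to Deckelnick and Hinze [3], Gong and Hinze [4], and Christof and Vexler [5]. The last paper reaches the order $h+\sqrt\tau$, up to logarithms, for a purely state-constrained problem. Improved regularity of the adjoint state under compatible bounds on $y$ was found in [5], [6]. These theories use the smoothing property of the map $u\mapsto y$. The map $u\mapsto y_t$ does not smooth, and it is not even bounded in $L_\infty$. We know of no earlier error estimate or mesh-independent rate for (2). The two new tools are a pair of positive kernels that intertwine the differential and difference operators exactly (Lemma 1), and a sign property of the constraint on $y_t$ (Lemma 4).

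## II. Finite difference approximation

Let $1/h\ge2$ and $M=T/\tau$ be integers, and $t_j=j\tau$. Functions on $\Omega$ are continued to $\mathbb R^n$ so as to be odd and 2-periodic in each $x_i$. States are continued by zero to $t\le0$. A mesh function with nodal values $w_j(x)$, vanishing on $\partial\Omega$, is identified with the function equal to $w_j(x)$ on the cell $(x+(-h/2,h/2)^n)\times(t_{j-1},t_j]$. Let $\Pi$ be averaging over these cells and $E$ the identity. Define
$$Ag=h^{-2}\sum_{i=1}^n\big(2g(x)-g(x+he_i)-g(x-he_i)\big),\qquad Dg=\frac{g(t)-g(t-\tau)}\tau,$$
$$g^\delta=\delta g(t)+(1-\delta)g(t-\tau),\qquad Lg=Dg+Ag^\delta.$$
These operators act on arbitrary functions and commute with $\Pi$. When they are regarded as matrices, the value at level $j=0$ is zero.

As is usual for nonsmooth data [7], we use Steklov averages: $S$ averages over $x+(-h/2,h/2)^n$, and $S_t$ over $(t-\tau,t)$. Thus $\partial_tS_t=D$.

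Averaging over $(x_i-r,x_i+r)$ with $r\le1$ preserves bounds $c_1\le g\le c_2$ on $\Omega$ if $c_1\le0\le c_2$. Indeed, the parts of the interval outside $(0,1)$ cancel with their mirror images, which are disjoint. So $S$ preserves such bounds, and so do $S_t$ and $\Pi$.

The operator $S^3\Pi$ is local and reproduces functions that are affine in $x$ and constant in $t$. Hence
$$\|S^3\Pi g-g\|_{L_q}\le C\varepsilon\|g\|_{W^{2,1}_q}\qquad(q=2,\infty;\ g=0\text{ on }\Sigma_T). \tag{5}$$
Write $\|g\|_m=\|(-\Delta)^{m/2}g\|$ and $|g|_m=\|A^{m/2}g\|$. On a sine mode of frequency $\xi$, the eigenvalues $A(\xi)=\sum4h^{-2}\sin^2(h\xi_i/2)$ and $S(\xi)=\prod\frac{\sin(h\xi_i/2)}{h\xi_i/2}$ satisfy
$$S(\xi)^2|\xi|^2\le A(\xi)\le|\xi|^2,\qquad|\xi|^2-A(\xi)\le h^2|\xi|^4,\qquad|1-S(\xi)|\le h^2|\xi|^2.$$
Therefore
$$\|S^3g\|_m\le|g|_m\le\|g\|_m\ \ (0\le m\le3),\qquad\|(A+\Delta)g\|_{-1}+h\|(A+\Delta)g\|\le2h^2\|g\|_3. \tag{6}$$
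On mesh functions $E\le A\le4nh^{-2}E$. Since $S^3w$ is a convex combination of nearby nodal values of a mesh function $w$, we also have
$$\|w-S^3w\|\le Ch|w|_1. \tag{7}$$

Take $f^h=\Pi f$ and $y_d^h=\Pi S^3y_d$. With these data the mesh problem of [1] is
$$\begin{gathered}I^*=\min_{(y,u)\in K_h}I(y,u),\qquad I(y,u)=\tfrac12\|y\|^2-(y_d^h,y)+\tfrac\alpha2\|u\|^2,\\ K_h=\{\text{mesh pairs with }Ly=f^h+u,\ a\le Dy\le b,\ |u|\le\bar u\}.\end{gathered} \tag{8}$$
Note that $(y_d^h,y)=(y_d,S^3y)$ for mesh functions. The solution of (8) is denoted by $(y_h,u_h)$. Its spline reconstruction $\hat y=S^3S_ty_h$ belongs to $W$, and $\hat y_t=S^3Dy_h$.

## III. Error estimate for a time-dependent source

Convolution with a positive kernel preserves convex differential inequalities, which Krylov [8] used to obtain convergence rates for Bellman equations. It leaves a consistency error, however, and for (2) this error is not small in the maximum norm unless the kernel is much wider than the mesh. We remove it by using different kernels for the state and for the control.

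Call a probability density $G$ on $\mathbb R^n\times(0,\infty)$ an *averaging kernel* if each $G(\cdot,t)$ is a superposition, with nonnegative weights, of indicators of boxes $\prod(-r_i,r_i)$, and
$$\iint\min(1,t+|x|^2)\,G\,dx\,dt\le C\eta. \tag{9}$$

**Lemma 1.** *For small $\varepsilon$ and any $\delta\in[0,1]$ there are averaging kernels $G$ and $G_h$ such that*
$$L(G*g)=\mathcal H(G_h*g) \tag{10}$$
*for all bounded $g$ that vanish for $t\le0$. The convolution is in space and time.*

*Proof.* We construct a function $\Psi$, vanishing for $t\le0$, for which both $G=\mathcal H\Psi$ and $G_h=L\Psi$ are averaging kernels. Then both sides of (10) equal $L\mathcal H(\Psi*g)$.

*Step 1: mixtures of Gaussians.* Let $\mathcal D=(-1)^n\partial_1\cdots\partial_n$. Write $g_1\preceq g_2$ if $|\mathcal Dg_1|\le\mathcal Dg_2$ in the positive orthant. Put
$$\Gamma_\sigma(x)=(4\pi\sigma)^{-n/2}e^{-|x|^2/4\sigma},\qquad\psi_s=\int_s^\infty2s^2\sigma^{-3}\Gamma_\sigma\,d\sigma.$$
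Let $\mathcal G_s$ be the convex set of functions $\int\Gamma_\sigma\,m(d\sigma)$, where $m$ is a nonnegative measure on $[s,\infty)$ with $m[\sigma,\infty)\le(s/\sigma)^2$. It contains $\psi_s$. We claim that for $g\in\mathcal G_s$, $s\ge h^2$ and $s/2\le s'\le2s$,
$$s\Delta g\preceq C\psi_{s'},\qquad s^2\Delta^2g\preceq C\psi_{s'},\qquad s^2h^{-2}(A+\Delta)g\preceq C\psi_{s'}, \tag{11}$$
where $C=C(n)$.

By Taylor's formula, the $i$-th term of $h^{-2}(A+\Delta)$ is $-\frac1{12}\partial_i^4$ followed by a symmetric average over shifts of length at most $h$. So for $\sigma\ge h^2$ each of the functions $\sigma\Delta\Gamma_\sigma$, $\sigma^2\Delta^2\Gamma_\sigma$, $\sigma^2h^{-2}(A+\Delta)\Gamma_\sigma$ is a finite sum of products $\prod g_i(x_i)$, with even factors satisfying
$$|g_i^{(l)}(x_i)|\le C\sigma^{-(l+1)/2}e^{-x_i^2/8\sigma},\qquad l=1,2.$$
As $g_i'(0)=0$, it follows that $|g_i'(x_i)|\le C\sigma^{-3/2}|x_i|e^{-x_i^2/8\sigma}$. Hence the three functions are $\preceq C\Gamma_{\sigma'}$ for every $\sigma'\in[2\sigma,4\sigma]$. Average over $\sigma'$, integrate with respect to $m$, and use $s\le\sigma$. The resulting majorant is a mixture of $\Gamma_{\sigma'}$, $\sigma'\ge2s\ge s'$, with density at most $C\sigma'^{-1}m[\sigma'/4,\infty)\le Cs^2\sigma'^{-3}$. This proves (11).

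*Step 2: construction.* Let $s_0=c_0\varepsilon$, with $c_0\ge1$ to be chosen, and $s=s(t)=t+s_0$. For $t>0$ set
$$G(\cdot,t)=s_0s^{-2}\psi_s,\qquad\Psi(\cdot,t)=\int_0^t\Gamma_{t-t'}*_xG(\cdot,t')\,dt'.$$
Then $\mathcal H\Psi=G$, and $G$ has total mass one. For $\rho\ge1$ we have $s(t)\le t-t'+\rho s(t')\le\rho s(t)$, so $\Gamma_{t-t'}*_x\psi_{s(t')}\in\mathcal G_{s(t)}$. Consequently $\Psi(\cdot,t)\in(t/s)\,\mathcal G_s$.

*Step 3: positivity of $G_h=L\Psi$.* Since $D\Psi=S_t(G+\Delta\Psi)$,
$$G_h-S_tG=\Delta(S_t\Psi-\Psi^\delta)+(A+\Delta)\Psi^\delta.$$
The first term equals $\int_{t-\tau}^t\big(\frac{t-t'}\tau-\delta\big)\Delta\Psi_t(t')\,dt'$. By (11), $\Delta\Psi_t=\Delta G+\Delta^2\Psi\preceq Cs_0^{-1}G$. So this term is $\preceq C\tau s_0^{-1}S_tG$.

For the second term, let $\max(0,t-\tau)<t'<t$. As $s_0\ge\tau$, the function $s$ changes by a factor of at most 2 on this interval, and $t/s\le\min(1,t/\tau)$. Thus (11) gives
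$$(A+\Delta)\Psi^\delta(t)\preceq Ch^2s_0^{-1}\min(1,t/\tau)\,G(t').$$
Averaging over $t'$ yields the majorant $Ch^2s_0^{-1}S_tG(t)$.

Altogether $G_h-S_tG\preceq Cc_0^{-1}S_tG$ with $C=C(n)$. Fix $c_0\ge C$. Then $0\le\mathcal DG_h\le2\mathcal DS_tG$ in the positive orthant.

All these functions are even in each $x_i$ and vanish at infinity with their derivatives, so they satisfy $g(x)=\int_{r_i>|x_i|}\mathcal Dg(r)\,dr$. Hence $G$ and $G_h$ are nonnegative superpositions of boxes, and $G_h\le2S_tG$. The difference $G_h-S_tG$ has zero integral in $x$, so $G_h$ has mass one.

Finally, $\int|x|^2\psi_s\,dx=4ns$. The integral in (9) for $G$ is therefore at most $\int_{s_0}^\infty s_0s^{-2}\min(1,Cs)\,ds\le C\eta$. The bound for $G_h$ follows from $G_h\le2S_tG$. ∎

**Lemma 2.** *Let $G$ be an averaging kernel and let $g$ be defined for $t\le T$.*

*(i) If $c_1\le g\le c_2$ for $x\in\Omega$, where $c_1\le0\le c_2$, then $c_1-C\eta\le G*g\le c_2+C\eta$ in $Q_T$ and $\|G*g\|^2\le\|g\|^2+C\eta$. Here $C$ depends on $c_1,c_2$.*

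*(ii) If $g=0$ on $\Sigma_T$ and $g(x,t)=g(x,0)$ for $t<0$, then $\|G*g-g\|_{L_q(Q_T)}\le C\eta\|g\|_{W_q^{2,1}(Q_T)}$ for $q=2,\infty$.*

*Proof.* The convolution is a convex combination of box averages composed with time delays $t'$. By (9), the boxes with some $r_i>1$ have total weight $O(\eta)$, and the other boxes preserve the bounds. A box average does not increase the $L_2$ norm, and a delay increases its square by at most $\min(t',T)\sup g^2$. This gives (i). Since boxes are symmetric, each of these operations changes $g$ by at most $C\min(1,t'+|r|^2)\|g\|_{W^{2,1}_q}$ in $L_q$. With (9) this gives (ii). ∎

**Theorem 1.** *Assume (A). There is $\varepsilon_0>0$ such that, for all $\delta\in[0,1]$ and all meshes with $h^2+\tau\le\varepsilon_0$, the set $K_h$ is nonempty and the solutions of (2) and (8) satisfy*
$$\|y-y_h\|^2+\|u-u_h\|^2+|J^*-I^*|\le C(h^2+\tau)\ln\frac1{h^2+\tau}.$$
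*No relation between $h$ and $\tau$ is required.*

*Proof.* In this proof only, continue $f$ to $t\le0$ by $f(x,0)$, the controls $u,u^*$ by $-f$, and $u_h$ by $-\Pi f$. The state equations and the bounds then hold for all $t\le T$, with margin $d$ for $(y^*,u^*)$. Call a pair *almost feasible* if it satisfies its state equation and violates the bounds by $O(\eta)$ in the maximum norm.

*Step 1: from (2) to (8).* Put
$$z=G_h*y,\qquad v=G_h*(f+u)-f,\qquad z_h=\Pi(G*y),\qquad v_h=\Pi v.$$
Then $\mathcal Hz=f+v$, and (10) gives $Lz_h=f^h+v_h$. Moreover,
$$z_t=G_h*y_t,\qquad Dz_h=\Pi S_t(G*y_t),\qquad\|v-G_h*u\|_{L_\infty}\le C\eta.$$
By Lemma 2, both $(z,v)$ and $(z_h,v_h)$ are almost feasible. Lemma 2, estimate (5) and the identity $\|v_h\|^2=\|v\|^2-\|v-v_h\|^2$ give
$$J(z,v)\le J^*+C\eta,\qquad I(z_h,v_h)+\tfrac\alpha2\|v-v_h\|^2\le J^*+C\eta. \tag{12}$$
Applied to $(y^*,u^*)$, the same construction gives, for small $\varepsilon$, a pair $(y_h^*,u_h^*)\in K_h$ that satisfies all bounds with margin $d/2$.

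*Step 2: quadratic growth.* An almost feasible pair becomes feasible in a convex combination with $(y^*,u^*)$, or with $(y_h^*,u_h^*)$, of weight $O(\eta)$. This moves it by $O(\eta)$. By strong convexity, almost feasible pairs $(z',v')$ of the respective problems therefore satisfy
$$\begin{aligned}J(z',v')&\ge J^*+\tfrac14\|z'-y\|^2+\tfrac\alpha4\|v'-u\|^2-C\eta,\\ I(z',v')&\ge I^*+\tfrac14\|z'-y_h\|^2+\tfrac\alpha4\|v'-u_h\|^2-C\eta.\end{aligned} \tag{13}$$

*Step 3: from (8) to (2).* Put $\tilde z=G_h*\hat y\in W$ and $\tilde v=\mathcal H\tilde z-f$. By (10), (5) and Lemma 2,
$$\tilde z_t=G_h*S^3Dy_h,\qquad\tilde v=G*S^3S_t(f^h+u_h)-f=G*S^3S_tu_h+O(\eta).$$
So $(\tilde z,\tilde v)$ is almost feasible, and $\|\tilde v\|^2\le\|u_h\|^2+C\eta$.

Both $Dy_h$ and $Ay_h^\delta=f^h+u_h-Dy_h$ are bounded because of the constraints, whether or not the scheme is stable. By (6), the function $S^3S_ty_h^\delta$ is bounded in $W^{2,1}_2$. It differs from $\hat y$ and from $S^3y_h$ by $O(\tau)$ pointwise. Lemma 2(ii) now gives $\|\tilde z-S^3y_h\|\le C\eta$. Hence $J(\tilde z,\tilde v)\le I^*+C\eta$, and (13) yields $J^*\le I^*+C\eta$.

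*Step 4: conclusion.* Combining the last inequality with (12) and (13), we obtain
$$|J^*-I^*|+\|u-v\|^2+\|v-v_h\|^2+\|v_h-u_h\|^2+\|z_h-y_h\|^2\le C\eta.$$
It remains to note that $\|z_h-y\|\le\|G*y-y\|+\|\Pi y-y\|\le C(\eta+h+\tau)$. ∎

## IV. Saddle point problem

Let $\theta$ and $\varphi$ be the convex indicator functions of the sets of mesh functions with values in $[a,b]$ and in $[-\bar u,\bar u]$. Denote the nodewise projections onto these sets by $P_{[a,b]}$ and $P_U$. The saddle point system for (8) is
$$Ly=f^h+u,\qquad y+L^T\lambda+D^T\mu=y_d^h,\qquad\lambda-\alpha u\in\partial\varphi(u),\qquad\mu\in\partial\theta(Dy). \tag{14}$$
The constraints are polyhedral, so (14) has a solution $(y_h,u_h,\lambda_h,\mu_h)$ whenever $K_h\neq\emptyset$. Our aim is to bound it uniformly in the mesh.

Write $L=FD+A$ with $F=E-(1-\delta)\tau A$. Under (3), $0\le F\le E$, and $F$ has nonnegative entries and row sums at most one.

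**Lemma 3.** *Under (3), every mesh function satisfies*
$$(Lw,w)\ge\tfrac12(Fw_M,w_M)_x+|w|_1^2,\qquad\|w\|\le\|Aw\|\le\|Lw\|,\qquad\|Dw\|\le2\|Lw\|.$$

*Proof.* For a symmetric matrix $B$ acting in $x$,
$$(BDw,w)=\tfrac12(Bw_M,w_M)_x+\tfrac\tau2(BDw,Dw).$$
The choice $B=F$ gives the first inequality, and $B=FA$ gives $(Lw,Aw)\ge\|Aw\|^2$. The choice $B=A$ gives $(Lw,Dw)\ge((F+\frac\tau2A)Dw,Dw)\ge\frac12\|Dw\|^2$. ∎

The next lemma says that the right-hand side of the state equation cannot decrease in time where the state grows at the maximal rate.

**Lemma 4.** *Assume (3). Let $p=Dy$ satisfy $a\le p\le b$, let $v=Ly$, and suppose that $p_j(x)=b$ at an interior node. Then $v_j(x)\ge v_{j-1}(x)$ if $j\ge2$, and $v_1(x)\ge b$ if $j=1$. If $p_j(x)=a$, the reverse inequalities hold, with $a$ in place of $b$.*

*Proof.* With $v_0=p_0=0$, the identity $Dv=Lp$ reads
$$v_j-v_{j-1}=p_j+\delta\tau Ap_j-Fp_{j-1}.$$
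Since $b\ge0$, the function $p_j$ attains its maximum over all nodes of $\bar\Omega$ at $x$, so $Ap_j(x)\ge0$. Also $Fp_{j-1}\le b$, and $Fp_0=0$. The lower bound is treated in the same way. ∎

**Theorem 2.** *Assume (B) and (3). Then $K_h\ne\emptyset$, and (14) has a solution with*
$$|\lambda_h|_1+|u_h|_1+|Dy_h|_1+|Ay_h|_1+|\mu_h|_{-1}\le C\mathcal N. \tag{15}$$

*Proof.* Replace the control constraint in (8) by the penalty $\frac\gamma2\|u-P_Uu\|^2$. The new problem is feasible, since $y=0$ is allowed. Its solution satisfies (14) with the third relation replaced by
$$\lambda=\alpha u+\nu,\qquad\nu=\gamma(u-P_Uu).$$
Put $v=Ly$ and $w=\alpha v+\nu=\lambda+\alpha f^h$. Since $f^h$ does not depend on time, $w_j(x)$ is a nondecreasing function of $v_j(x)$, and this function is the same for all $j$.

Suppose that $\mu_j(x)>0$, so that $(Dy)_j(x)=b$. If $j\ge2$, Lemma 4 gives $w_j(x)\ge w_{j-1}(x)$. If $j=1$, it gives $v_1(x)\ge0$ and $u_1(x)\ge b-f^h(x)\ge-\bar u$, whence $w_1(x)\ge0$. The case $\mu_j(x)<0$ is symmetric. Therefore
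$$(\mu,Dw)\ge0.$$

Multiply the second equation of (14) by $w$ and discard this term:
$$(Lw,w)\le(y_d^h-y,w)+\alpha(Ff^h,w_M)_x+\alpha(Af^h,w).$$
Lemma 3 and $|f^h|_1\le\|\nabla f\|$ give $|w|_1+|\lambda|_1\le C(\mathcal N+\|y\|)$.

Next multiply the same equation by $y$. As $(\mu,Dy)\ge0$ and $(\lambda,u)\ge0$, we get $\|y\|^2\le\|y_d\|\|y\|+\|\lambda\|\|f^h\|$. Together these inequalities give $\|y\|+|\lambda|_1\le C\mathcal N$.

At every node $u$ is the same $\alpha^{-1}$-Lipschitz function of $\lambda$, and this function vanishes at zero. So $|u|_1\le|\lambda|_1/\alpha$. Lemma 3, applied to $A^{1/2}y$, bounds $|Dy|_1$ and $|Ay|_1$. The formula
$$\mu=D^{-T}(y_d^h-y-A\lambda)-F\lambda$$
and $\|D^{-1}\|\le T$ bound $|\mu|_{-1}$.

These bounds do not depend on $\gamma$. Let $\gamma\to\infty$ along a convergent subsequence. Since $\nu$ is bounded and $\nu\in\partial\varphi(P_Uu)$, the limit solves (14). ∎

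**Theorem 3.** *Assume (B). Then (2) has a solution $(y,u)$, and there is $\lambda\in L_2(0,T;H_0^1)$ such that*
$$J^*\le J(z,v)+(\lambda,\mathcal Hz-v-f)\qquad\forall(z,v)\in Y_{ad}\times U_{ad} \tag{16}$$
*and $\|y\|_3+\|y_t\|_1+\|u\|_1+\|\lambda\|_1\le C\mathcal N$. On every mesh satisfying (3),*
$$\|y-y_h\|+\|u-u_h\|\le C\mathcal N(h+\sqrt\tau).$$

*Proof.* Write $\|z\|_*=\|z\|_3+\|z_t\|_1$, and take the solution of (14) given by Theorem 2.

*Step 1: restriction.* Let $(z,v)\in Y_{ad}\times U_{ad}$ with $\|z\|_*<\infty$, and $r=\mathcal Hz-v-f$. Put $\bar z(t)=z(t_j)$ on $(t_{j-1},t_j]$, $z_h=\Pi\bar z$ and $v_h=\Pi v$. Then $Dz_h=\Pi z_t$, so $(z_h,v_h)$ satisfies the bounds. Hence (14) implies
$$I(z_h,v_h)+(\lambda_h,Lz_h-v_h-f^h)\ge I^*+\tfrac12\|z_h-y_h\|^2+\tfrac\alpha2\|v_h-u_h\|^2.$$
Here
$$Lz_h-v_h-f^h=\Pi\big(r+(A+\Delta)z+A(\bar z^\delta-z)\big).$$
Splitting $\lambda_h=S^3\lambda_h+(\lambda_h-S^3\lambda_h)$ and using (6), (7), we find $|(\lambda_h,(A+\Delta)z)|\le Ch^2|\lambda_h|_1\|z\|_3$. Also $|(\lambda_h,A(\bar z^\delta-z))|\le\tau|\lambda_h|_1\|z_t\|_1$.

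To estimate $I(z_h,v_h)$, use $\|\bar z-z\|\le\tau\|z_t\|$, estimate (5), and the orthogonality of $v-v_h$ to mesh functions. The result is
$$I^*+\tfrac12\|z_h-y_h\|^2+\tfrac\alpha2\|v-u_h\|^2\le J(z,v)+(\lambda_h,r)+C\varepsilon(\mathcal N+\|z\|_*)^2. \tag{17}$$

*Step 2: reconstruction.* Let $\hat u=S^3u_h$. Then $(\hat y,\hat u)\in Y_{ad}\times U_{ad}$, and (6), (15) give $\|\hat y\|_*+\|\hat u\|_1+\|S^3\lambda_h\|_1\le C\mathcal N$. The residual is
$$\hat r=\mathcal H\hat y-\hat u-f=-(A+\Delta)\hat y+AS^3(S_ty_h-y_h^\delta)+(S^3\Pi f-f).$$
In the norm $\|\cdot\|_{-1}$, the first two terms are bounded by $2h^2\|\hat y\|_3$ and $\tau|Dy_h|_1$. For the third term and $g\in H_0^1(\Omega)$,
$$(S^3\Pi f-f,g)_x=(\Pi f-f,S^3g-\Pi S^3g)_x+(S^3f-f,g)_x\le Ch^2\|\nabla f\|_x\|\nabla g\|_x.$$
Since also $\|\hat y-S^3y_h\|\le\tau\|Dy_h\|$, we have
$$\|\hat r\|_{-1}\le C\varepsilon\mathcal N,\qquad J(\hat y,\hat u)\le I^*+C\varepsilon\mathcal N^2. \tag{18}$$

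*Step 3: passage to the limit.* Choose meshes satisfying (3), with $\varepsilon\to0$, along which $\hat y,\hat u,S^3\lambda_h$ converge weakly to some $y,u,\lambda$. The limits obey the stated bound, and $\lambda_h\rightharpoonup\lambda$ in $L_2$ by (7). By (18), $(y,u)\in K$ and $J(y,u)\le\liminf I^*$.

So (17) gives $J(y,u)\le J(z,v)+(\lambda,r)$ whenever $\|z\|_*<\infty$. An arbitrary $z\in Y_{ad}$ is the limit in $W$, as $s\to0$, of the functions $e^{s\Delta}z\in Y_{ad}$, for which this norm is finite. Thus $(y,u)$ solves (2), and (16) holds.

*Step 4: the error.* On any mesh satisfying (3), inequalities (16) and (18) give $J^*\le I^*+C\varepsilon\mathcal N^2$. Now take $(z,v)=(y,u)$ in (17), where $r=0$, and use $\|\Pi\bar y-y\|\le C(h+\tau)\mathcal N$. ∎

**Remark 1.** Under (A), a multiplier $\lambda\in L_2$ satisfying (16) need not exist, even for smooth data. So the argument of this section could not give Theorem 1.

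Let $T=2$, $b=-a=1$ and $\bar u=2$. Take $\phi\in C_0^\infty(\Omega)$ with $0\le\phi\le1$ and $\phi=1$ on a ball $\Omega_0$. Put $y=t\phi$, $u=-2t(2-t)\phi$ and $f=\mathcal Hy-u$. Assumption (A) holds with $y^*=y-st\phi_1$, where $s>0$ is small and $\phi_1\in C_0^\infty(\Omega)$ equals $e^{2x_1}$ near $\operatorname{supp}\phi$.

Choose a nonzero $\kappa\in C_0^\infty(\Omega_0)$, $\kappa\ge0$. Choose a smooth $g$, compactly supported in $\Omega_0\times[0,2)$, with $g\ge1_{t<1}\Delta\kappa$ everywhere and $g=\Delta\kappa$ for $t<1/2$. Set $y_d=y-\alpha(u_t+\Delta u)-g_t$. The derivative of $J$ at $(y,u)$ in the direction $(z,\mathcal Hz)$ is then $-(g,z_t)$.

If $(y+z,u+\mathcal Hz)\in K$, then on $\Omega_0$ we have $z_t\le0$ and hence $\Delta z\le2(t-1)^2$. It follows that $-(g,z_t)\ge-(\Delta\kappa,z(1))_x\ge0$, so $(y,u)$ is optimal. Since $|u|<\bar u$ almost everywhere, (16) would force $\lambda=\alpha u$, and then $g\ge0$. But $\Delta\kappa$ changes sign.

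## V. Iterative method

For a pair of mesh functions $\zeta=(\chi,\mu)$ define
$$\lambda(\zeta)=-L^{-T}(\chi+D^T\mu),\qquad u(\zeta)=P_U(\lambda(\zeta)/\alpha),\qquad y(\zeta)=L^{-1}(f^h+u(\zeta)).$$
Let $H(\lambda)=\max_{|v|\le\bar u}(\lambda v-\frac\alpha2v^2)$. The dual function of (8) is $\Phi=\Phi_0-\Phi_1$, where
$$\Phi_0(\zeta)=-(\lambda(\zeta),f^h)-\int_{Q_T}H(\lambda(\zeta)),\qquad\Phi_1(\zeta)=\tfrac12\|\chi+y_d^h\|^2+\int_{Q_T}\max(a\mu,b\mu).$$
The function $\Phi_0$ is concave with gradient $(y(\zeta),Dy(\zeta))$. Under (3), Lemma 3 shows that this gradient has Lipschitz constant at most $5/\alpha$ on every mesh.

We have
$$\tfrac12\|y_h\|^2-(y_d^h,y_h)+\Phi_1(\zeta)\ge(\chi,y_h)+(\mu,Dy_h)=-(\lambda(\zeta),f^h+u_h).$$
Together with the definition of $H$, this gives
$$I^*-\Phi(\zeta)\ge\tfrac\alpha2\|u(\zeta)-u_h\|^2. \tag{19}$$
By (14), both sides vanish at $\zeta=(\chi_h,\mu_h)$, where $\chi_h=y_h-y_d^h$.

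Uzawa's method is gradient ascent for the dual function. We use the accelerated form of Auslender and Teboulle [9] and Tseng [10]. Start from $\zeta^0=\bar\zeta^0=0$, write $\bar\zeta^k=(\bar\chi^k,\bar\mu^k)$, and put $\gamma_k=2/(k+2)$, $\rho_k=\alpha(k+1)/10$. One step is
$$\begin{aligned}&\tilde\zeta=(1-\gamma_k)\zeta^k+\gamma_k\bar\zeta^k,\qquad\tilde y=y(\tilde\zeta),\qquad\tilde p=P_{[a,b]}(D\tilde y+\bar\mu^k/\rho_k),\\ &\bar\chi^{k+1}=\frac{\bar\chi^k+\rho_k(\tilde y-y_d^h)}{1+\rho_k},\qquad\bar\mu^{k+1}=\bar\mu^k+\rho_k(D\tilde y-\tilde p),\\ &\zeta^{k+1}=(1-\gamma_k)\zeta^k+\gamma_k\bar\zeta^{k+1}.\end{aligned} \tag{20}$$
The output is $u^k=u(\zeta^k)$, $y^k=y(\zeta^k)$. The following estimate is a standard one [9], [10]. We include its short proof because it is needed for points $\zeta$ that are not optimal.

**Lemma 5.** *Under (3), for every $\zeta$,*
$$\tfrac\alpha{10}k(k+1)\big(\Phi(\zeta)-\Phi(\zeta^k)\big)+\|\zeta-\bar\zeta^k\|^2\le\|\zeta\|^2. \tag{21}$$

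*Proof.* Let $\ell\ge\Phi$ be the concave function obtained from $\Phi$ by linearizing $\Phi_0$ at $\tilde\zeta$. The point $\bar\zeta^{k+1}$ maximizes $\ell-\|\cdot-\bar\zeta^k\|^2/(2\rho_k)$. Since $5\gamma_k/\alpha\le1/\rho_k$,
$$\begin{aligned}\Phi(\zeta^{k+1})&\ge(1-\gamma_k)\Phi(\zeta^k)+\gamma_k\Big(\ell(\bar\zeta^{k+1})-\frac{\|\bar\zeta^{k+1}-\bar\zeta^k\|^2}{2\rho_k}\Big)\\ &\ge(1-\gamma_k)\Phi(\zeta^k)+\gamma_k\Big(\Phi(\zeta)+\frac{\|\zeta-\bar\zeta^{k+1}\|^2-\|\zeta-\bar\zeta^k\|^2}{2\rho_k}\Big).\end{aligned}$$
Multiply by $(k+1)(k+2)$ and sum. ∎

No mesh-independent bound for $\|\mu_h\|$ is available, so we apply (21) to a smoothed multiplier. This device is due to Jacobs, Léger, Li and Osher [11] and Chizat [12]. What has to be proved here is that smoothing costs little.

**Theorem 4.** *Assume (3). For $k\ge1$ the iterates of (20) satisfy*
$$\|u^k-u_h\|+\|D(y^k-y_h)\|+\|A(y^k-y_h)\|\le\begin{cases}Ck^{-2/(n+4)}&\text{under (A), if }\varepsilon\le\varepsilon_0,\\ C\mathcal Nk^{-1/2}&\text{under (B).}\end{cases}$$

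*Proof.* By Lemma 3 it suffices to estimate $u^k-u_h$. For $0<s\le1$ put
$$Z=(E+sA)^{-n}(E+sD^T)^{-1}\ \text{ in case (A)},\qquad Z=(E+sA)^{-1}\ \text{ in case (B)},$$
and $\zeta_s=(\chi_h,Z\mu_h)$. By (19) and (21),
$$\tfrac\alpha2\|u^k-u_h\|^2\le I^*-\Phi(\zeta_s)+Ck^{-2}\big(\|\chi_h\|^2+\|Z\mu_h\|^2\big). \tag{22}$$

The matrix $Z$ has nonnegative entries, and its row and column sums are at most one. The functions $H$ and $\mu\mapsto\max(a\mu,b\mu)$ are convex, nonnegative and zero at the origin. Jensen's inequality gives
$$\Phi_1(\zeta_s)\le\Phi_1(\chi_h,\mu_h),\qquad\int H(Z\lambda_h)\le(H(\lambda_h),Z^T1).$$
Since $Z$ commutes with $L^T$ and $D^T$, we have $\lambda(\zeta_s)=Z\lambda_h-L^{-T}(E-Z)\chi_h$. The last term has norm at most $Cs\|\chi_h\|$ by Lemma 3. Note also that $|H'(\lambda)|\le\min(\bar u,|\lambda|/\alpha)$. Therefore
$$I^*-\Phi(\zeta_s)\le C_1s+\mathcal R,\qquad\mathcal R=(\lambda_h,Z^Tf^h-f^h)-(H(\lambda_h),1-Z^T1),$$
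where $C_1=C$ in case (A) and, by (15), $C_1=C\mathcal N^2$ in case (B).

*Case (B).* By (15),
$$\mathcal R\le s|\lambda_h|_1|f^h|_1\le Cs\mathcal N^2,\qquad\|Z\mu_h\|^2\le s^{-1}|\mu_h|_{-1}^2\le Cs^{-1}\mathcal N^2.$$
Take $s=1/k$ in (22).

*Case (A).* Let $\nu_h=\lambda_h-\alpha u_h$, and let $(y_h^*,u_h^*)$ be the pair from the proof of Theorem 1. By (14),
$$\begin{aligned}\tfrac d2\big(\|\nu_h\|_{L_1}+\|\mu_h\|_{L_1}\big)&\le(\nu_h,u_h-u_h^*)+(\mu_h,D(y_h-y_h^*))\\&=(y_d^h-y_h,y_h-y_h^*)-\alpha(u_h,u_h-u_h^*)\le C.\end{aligned}$$
So $\lambda_h$ and $\mu_h$ are bounded in $L_1$.

Put $\omega_j=(s/(s+\tau))^j$. Then $(E+sD)^{-1}1=1-\omega$, so $1-Z^T1\ge\omega$, and $\int\omega\le s$. Let $f_0$ consist of the cell averages of $f(\cdot,0)$. The functions $Af^h$ and $D(f^h-f_0)$ are uniformly bounded, and hence $Z^Tf^h-f^h=-\omega f_0+O(s)$ in the maximum norm. As $|f_0|\le\bar u$, the definition of $H$ gives
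$$\mathcal R\le Cs+\int\omega\big(-\lambda_hf_0-H(\lambda_h)\big)\le Cs+\tfrac\alpha2\bar u^2s.$$

The normalized mesh eigenfunctions of $A$ are bounded by $2^{n/2}$, and their eigenvalues are at least $c|\xi|^2$. So the squared norm of $(E+sA)^{-n}$ from $L_1(\Omega)$ to $L_2(\Omega)$ is at most $C\sum_\xi(1+cs|\xi|^2)^{-2n}\le Cs^{-n/2}$. The kernel of $(E+sD^T)^{-1}$ is bounded by $1/s$ and has mass at most one. Thus $\|Z\mu_h\|^2\le Cs^{-(n+2)/2}$. Take $s=k^{-4/(n+4)}$ in (22). ∎

This completes the proof of (4).

**Implementation.** A step of (20) consists of one backward sweep with $L^T$, one forward sweep with $L$ and two nodewise projections. Its cost is thus comparable to that of a step in [1]. For $\delta=0$ both sweeps are explicit. For $\delta>0$ each time level requires a solve with $E+\delta\tau A$, which the fast sine transform provides. There is no parameter to tune.

**Remark 2.** For method (20), the exponent $1/2$ cannot be increased in the bound $C(n,T,\alpha)\mathcal Nk^{-1/2}$. The example uses the degenerate bounds $a=b=0$, which (B) allows.

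Let $y_d=0$, $\delta=1$, and let $f$ be a sine mode with $-\Delta f=\Lambda f$ and $\|f\|=1$. Then $\mathcal N=\sqrt\Lambda$, $u_h=-f^h$, $\Phi(0)=0$ and $I^*\le\alpha/2$. Inequality (21) with $\zeta=0$ gives $\|\zeta^k\|\le Ck$. Fix $k$, take a mesh fine enough to resolve $f$, and take $\bar u$ so large that $u^k=\lambda(\zeta^k)/\alpha$. For $w_j=t_jf^h$ we have
$$|(u^k,Lw)|\le\alpha^{-1}\|\zeta^k\|(\|w\|+\|Dw\|)\le Ck,\qquad|(u_h,Lw)|\ge c\Lambda,\qquad\|Lw\|\le C\Lambda.$$
Choosing $\Lambda$ comparable to a large multiple of $k$, we get $\|u^k-u_h\|\ge c\ge c'\mathcal Nk^{-1/2}$.

**Remark 3.** The methods numbered (11) and (15) in [1], with fixed parameters $r,\rho$ and zero initial guess, have no mesh-independent rate. The reason is that they impose the constraint through $R=\tau D$.

Take $\delta=1$, $f=\prod\sin\pi x_i$, $b=-a=1/2$, $\bar u=2$, and let $y_d$ be the state of the zero control. This state violates the bounds, so $\|u_h\|\ge c$ on fine meshes by Theorem 3.

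Since $\|R\|\le2$ and $L$ is positive definite, a step of either method is a Lipschitz map of its variables $((L^T+\alpha^{-1/2}E)\lambda,\mu,p)$, with a constant independent of the mesh. The image of zero is $O(\varepsilon)$, because $Ry_d^h$ and $y_d^h-L^{-1}f^h$ are $O(\varepsilon)$. Hence the $k$-th control has norm at most $C^k\varepsilon$. For every fixed $k$ it tends to zero as the mesh is refined, and so it stays away from $u_h$.

## References

[1] E. Laitinen, A. Lapin: Iterative solution methods for parabolic optimal control problem with constraints on time derivative of state function, conference proceedings, ISBN 978-1-61804-323-8.

[2] A. Lapin: Preconditioned Uzawa type methods for finite-dimensional constrained saddle point problems, Lobachevskii J. Math. - V.31, 4 - P.309-322 (2010).

[3] K. Deckelnick, M. Hinze: Variational discretization of parabolic control problems in the presence of pointwise state constraints, J. Comput. Math. - V.29, 1 - P.1-15 (2011).

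[4] W. Gong, M. Hinze: Error estimates for parabolic optimal control problems with control and state constraints, Comput. Optim. Appl. - V.56 - P.131-151 (2013).

[5] C. Christof, B. Vexler: New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. - V.27 - Article 4 (2021).

[6] E. Casas, M. Mateos, B. Vexler: New regularity results and improved error estimates for optimal control problems with state constraints, ESAIM Control Optim. Calc. Var. - V.20 - P.803-822 (2014).

[7] B.S. Jovanović, E. Süli: Analysis of finite difference schemes - London: Springer - 2014.

[8] N.V. Krylov: On the rate of convergence of finite-difference approximations for Bellman's equations, St. Petersburg Math. J. - V.9 - P.639-650 (1998).

[9] A. Auslender, M. Teboulle: Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. - V.16 - P.697-725 (2006).

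[10] P. Tseng: Approximation accuracy, gradient methods, and error bound for structured convex optimization, Math. Program. - V.125 - P.263-295 (2010).

[11] M. Jacobs, F. Léger, W. Li, S. Osher: Solving large-scale optimization problems with a convergence rate independent of grid size, SIAM J. Numer. Anal. - V.57 - P.1100-1123 (2019).

[12] L. Chizat: Convergence rates of gradient methods for convex optimization in the space of measures, Open J. Math. Optim. - V.3 (2022), arXiv:2105.08368.
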